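# Two Co-Hubs and Two Views Identify Multiview Graphs under Unknown Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The co-hub model assumes that several graphs share the connections of a few nodes. Existing theory for the Laplacian version of this model does not show that the graphs or the hubs can be recovered from signals. We prove that both can, even when each view has its own unknown graph filter and no graph is sparse. Under a connectivity condition, two co-hubs and two views generically determine all the Laplacians, up to an unavoidable common scale and offset. The private graphs may be arbitrary, and the hubs need not be known. One co-hub or one view leaves at least $n-1$ free parameters on $n$ nodes. We give a polynomial-time estimator that finds the shared nodes exactly and has no asymptotic bias. When the weights of an arbitrary instance are slightly perturbed at random, polynomially many signals suffice, even with exactly two co-hubs and two views.

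## 1 Introduction

Graph learning infers a network from signals on its nodes. A standard model takes the signals to be white noise passed through a graph filter. The filter is rarely known, and in multiview data, such as brain recordings of several subjects, it may change from view to view. The covariance of a view then reveals the eigenvectors of its Laplacian but not the eigenvalues. Existing guarantees fill this gap with a parametric filter, known zero entries, or sparsity.

Banerjee, Alwardat, Maiti and Aviyente [1] proposed learning several Laplacians under the assumption that they share a few hub nodes. Their analysis leaves open whether this structure permits recovery. Their identifiability theorem starts from known Laplacians and a known hub set. Their error bound contains a term $2C'\sqrt K/\mu$ that, by the definitions of its constants, is at least $2\sqrt K$ times the off-diagonal Frobenius norm of each true Laplacian. This holds for every sample size and every choice of tuning parameters.

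We show that the co-hubs themselves supply the missing eigenvalues. Let $a,b$ be co-hubs with shared Laplacian columns $l_a,l_b$, and let $(\lambda,u)$ be an eigenpair of any view. Then $u^\top l_a=\lambda u_a$ and $u^\top l_b=\lambda u_b$, so

$$u_b\,u^\top l_a=u_a\,u^\top l_b. \tag{1.1}$$

This equation is linear in the shared columns and does not involve the filter. Once these columns are found, every eigenvalue with $u_a\neq0$ follows. The two columns have $2n-3$ free entries and two views give $2n-2$ equations, so the system has almost no slack. We prove that it is nevertheless sufficient and stable.

Our contributions are as follows.

- **A sharp identifiability threshold.** Two co-hubs and two views suffice, and neither number can be lowered. The views need to share only $2n-3$ of their $\binom n2$ weights.
- **A consistent estimator.** It recovers the shared nodes exactly and the Laplacians at rate $d^{-1/2}$ from $d$ sub-Gaussian signals per view.
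- **Polynomial sample complexity at the threshold.** We prove that the problem is polynomially well conditioned after a small random perturbation of any instance.

## 2 Related Work

Hubs and co-hubs were studied in Gaussian graphical models in [2, 3]. There the map from the graph to the covariance is known. Smoothness-based methods [4, 5], which [1] extends, minimize a penalized total variation and do not invert the filter.

For unknown filters, Segarra et al. [6] select a sparse matrix with prescribed eigenvectors. De Castro et al. [7] prove generic identifiability from known zero entries and estimate the graph by minimizing a commutator. The closest multiview work is that of Navarro et al. [8]. They combine commutator constraints with penalties on the graphs and their differences, and prove recovery of sparse adjacency matrices under rank and dual-certificate conditions. We take the commutator criterion from this literature. We use neither sparsity nor known zeros, and our views may differ on almost every edge. Equation (1.1) is analogous to the cross-relation of blind multichannel identification [9].

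Our sample complexity result belongs to smoothed analysis [10]. Least singular value bounds for matrices with dependent entries are a known difficulty in that area [11]. We use the slow growth of derivatives of a polynomial at a random point, an idea due to Kane [12] and Kelley and Meka [13]. Small random rotations were used to prove invertibility by Rudelson and Vershynin [14]. To our knowledge, the identification of graphs from shared rows under unknown filters is new.

## 3 Background

### 3.1 Notations

Let $m=n-1$ and $\mathbb V=\mathbf 1^\perp\subset\mathbb R^n$, and let $\Pi$ be the projection onto $\mathbb V$. Let $\mathbb S$ be the space of symmetric matrices $M$ with $M\mathbf 1=0$. Eigenvalues and eigenvectors of such matrices always refer to their action on $\mathbb V$. For $T\subset[n]$, the matrix $E_T$ has columns $\Pi e_a$, $a\in T$. Thus $ME_T$ consists of the columns of $M$ indexed by $T$.

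We write $\|\cdot\|$ for the Euclidean or Frobenius norm, also on tuples, and $\|\cdot\|_2$ for the spectral norm. Further, $[A,B]=AB-BA$, and $x\wedge y=x_1y_2-x_2y_1$ for $x,y\in\mathbb R^2$. For a linear map $G$, $s_j(G)$ is the square root of the $j$-th smallest eigenvalue of $G^\top G$. The letter $C$ denotes absolute constants.

### 3.2 Graphs and Graph Filters

The Laplacian of a weighted graph lies in $\mathbb S$. If $L\in\mathbb S$ has distinct eigenvalues $\lambda_i$ with unit eigenvectors $u_i$, then the matrices in $\mathbb S$ that commute with $L$ are

$$q(L)=\sum_i q_iu_iu_i^\top,\qquad q\in\mathbb R^m.$$

A vector $y$ is *cyclic* for $L$ if no eigenvector is orthogonal to it. Equivalently, the Krylov determinant $\det[\Pi y,Ly,\dots,L^{m-1}y]$, taken in $\mathbb V$, is nonzero. In that case the spectrum is simple, and $[L,M]=0$ with $My=0$ forces $M=0$.

## 4 Blind Co-Hub Graph Learning

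### 4.1 Problem Formulation

Let $H\subset[n]$ be an unknown set of $h$ co-hubs. The views have Laplacians

$$L^k=L^0+S^k,\qquad k=1,\dots,K.$$

Here $L^0$ is the Laplacian of the *hub graph*, a graph on $[n]$ whose edges all meet $H$. The matrix $S^k$ is the Laplacian of a *private graph* on $[n]\setminus H$. As in [1], the hub rows agree across views. A node outside $H$ may also have the same row in all views, so the set to be recovered is

$$H^*=\{a: L^1e_a=\dots=L^Ke_a\}\supseteq H.$$

We observe $\mathbf X^k\in\mathbb R^{n\times d}$ and make two assumptions.

- **(A1)** The columns of $\mathbf X^k$ are i.i.d., centered, and have sub-Gaussian norm at most $\nu$.
- **(A2)** Put $\widehat\Sigma^k=\Pi\mathbf X^k\mathbf X^{k\top}\Pi/d$ and $\Sigma^k=\mathbb E\widehat\Sigma^k$. On $\mathbb V$ we have $\Sigma^k=f_k(L^k)$, for an unknown function $f_k$ that is injective on the spectrum of $L^k$.

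Fix $\beta\in(0,1]$ such that $|f_k(\lambda)-f_k(\lambda')|\ge\beta|\lambda-\lambda'|$ on each spectrum. Assumption (A2) covers the Gaussian, heat and Tikhonov filters used in [1], with unknown parameters and additive white noise.

Write $\mathbf L=(L^1,\dots,L^K)$ and $\boldsymbol\Pi=(\Pi,\dots,\Pi)$. The filters can absorb any change $\mathbf L\mapsto c\mathbf L+c'\boldsymbol\Pi$ with $c\ne0$. Our target is therefore $\mathbf L^\circ$, the projection of $\mathbf L$ onto $\boldsymbol\Pi^\perp$ scaled to unit norm, up to sign. For decreasing filters the sign is determined. If some pair of nodes is nonadjacent in some view, the offset is also determined, by setting the smallest weight to zero.

### 4.2 Optimization Problem

For $T\subset[n]$ and $\mathbf M\in\mathbb S^K$ with mean $\bar M$, define

$$G_T\mathbf M=\Big(\big([L^k,M^k]\big)_k,\ \big((M^k-\bar M)E_T\big)_k\Big),\qquad \mathcal N_T=\ker G_T.$$

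Define $G_T^\Sigma$ and $\widehat G_T$ by replacing $L^k$ with $\Sigma^k$ and $\widehat\Sigma^k$, respectively. Expanding in the eigenbases gives

$$\ker G_T^\Sigma=\mathcal N_T,\qquad \|G_T^\Sigma\mathbf M\|\ge\beta\|G_T\mathbf M\|. \tag{4.1}$$

In particular, the covariances determine $\mathcal N_T$. The estimator solves the singular value problem

$$\hat s_T=\min\big\{\|\widehat G_T\mathbf M\|:\ \mathbf M\perp\boldsymbol\Pi,\ \|\mathbf M\|=1\big\}. \tag{4.2}$$

**Algorithm 1** (with threshold $\tau$).

1. Compute $\hat s_T$ for every pair of nodes $T$.
2. Let $\widehat H$ be the union of the pairs with $\hat s_T\le\tau$.
3. Return $\widehat H$ and a minimizer $\widehat{\mathbf L}$ of (4.2) for $T=\widehat H$.

### 4.3 Computational Complexity Analysis

Each $\widehat G_T$ has $O(Kn^2)$ rows and columns. With dense linear algebra, the total cost is $O(Kn^2d+K^3n^8)$.

## 5 Theoretical Analysis

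### 5.1 Identifiability

**Theorem 5.1.** *Let $h\ge2$ and $K\ge2$, and assume one of the following.*

- **(I)** *The hub graph is 2-connected, and $S^1,\dots,S^K$ are arbitrary fixed private Laplacians, not all equal. The hub edge weights are free.*
- **(II)** *The full graph of each view is 3-connected, and some view has a private edge. The weights of all hub edges and private edges are free.*

*Then, for Lebesgue-almost every choice of the free weights:*

1. *$\mathcal N_T=\operatorname{span}\{\boldsymbol\Pi\}$ whenever $|T|\ge2$ and $T\not\subset H^*$.*
2. *$\mathcal N_T=\operatorname{span}\{\boldsymbol\Pi,\mathbf L\}$ whenever $H\subset T\subset H^*$.*

Thus $H^*$ is the union of the pairs with $\dim\mathcal N_T\ge2$, and $\mathcal N_{H^*}$ determines $\pm\mathbf L^\circ$. Condition (I) holds, for example, when two hubs are adjacent to all other nodes. The private graphs can then be unweighted, dense or disconnected, and can have hubs of their own. Condition (II) allows co-hubs of small degree.

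**Proposition 5.2.** *If $K=1$ or $|T|\le1$, then $\dim\mathcal N_T\ge n-1$. Suppose also that each $L^k$ has simple spectrum and each $f_k$ is decreasing. Then a nonempty open subset of $\mathcal N_T$ consists of valid Laplacians that produce the same $\Sigma^k$ through decreasing filters.*

With one co-hub, therefore, no number of views identifies the graphs without further prior information. Both results are proved in Appendix 7.1.

### 5.2 Estimation Error Bound

Define the conditioning constant

$$\kappa=\min\Big\{s_3(G_{H^*}),\ \min_{|T|=2,\ T\not\subset H^*}s_2(G_T)\Big\}.$$

It depends only on the graphs, and it is positive whenever the conclusion of Theorem 5.1 holds.

**Theorem 5.3.** *Assume (A1) and (A2). Suppose that $h\ge2$, that the views are not all equal, and that $\kappa>0$. Let $d\ge n+\log(2K/\delta)$ and*

$$\epsilon_d=C\nu^2\sqrt{\frac{n+\log(2K/\delta)}{d}}.$$

*If $2\epsilon_d\le\tau<\beta\kappa-2\epsilon_d$, then with probability at least $1-\delta$,*

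$$\widehat H=H^*\qquad\text{and}\qquad\min_\pm\|\widehat{\mathbf L}\pm\mathbf L^\circ\|\le\frac{6\epsilon_d}{\beta\kappa}.$$

The bound has no bias term. The choice $\tau=2\epsilon_d$ works as soon as $\epsilon_d<\beta\kappa/4$. The choice $\tau=d^{-1/4}$ works for all large $d$ and uses no model parameter. The proof is in Appendix 7.2.

### 5.3 Polynomial Sample Complexity

A generic rank statement allows $\kappa$ to be exponentially small. Our main quantitative result excludes this.

**Theorem 5.4.** *Let $K\ge2$ and $2\le h\le n/20$. Give each pair of nodes that meets $H$ one shared weight, and give each other pair one weight per view. Suppose these weights are independent, lie in $[0,1]$, and have densities at most $1/\sigma$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\kappa\ge\Big(\frac{\sigma\delta}{Kn}\Big)^{C}.$$

*Consequently, under (A1) and (A2) and for $\eta\in(0,1)$, Algorithm 1 with $\tau=2\epsilon_d$ returns $H$ exactly and has error at most $\eta$, with probability at least $1-2\delta$, provided that*

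$$d\ge\frac{1+\nu^4}{\beta^2\eta^2}\Big(\frac{Kn}{\sigma\delta}\Big)^{C}.$$

The weights need not be identically distributed. An adversary may choose them in $[0,1-\sigma]$, after which each receives uniform noise on $[0,\sigma]$. The filters may be chosen after the graphs are drawn, subject to the given $\beta$ and $\nu$.

The proof, in Appendix 7.3, first shows that an approximate spurious solution at a random instance would persist throughout a neighborhood of inverse polynomial radius. It then constructs a point in that neighborhood where a rotation of one private graph destroys the solution.

## 6 Conclusions

Two shared nodes can replace both knowledge of the filters and sparsity of the graphs. They give identifiability, consistency and, after perturbation, polynomial sample complexity.

We have not optimized the exponent in Theorem 5.4 or the running time. That theorem perturbs every weight, so for fixed sparse private graphs we obtain the rate $d^{-1/2}$ but no polynomial bound on $1/\kappa$. The bounds also depend on $\beta$, which is very small for a heat filter with a long diffusion time.

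## 7 Appendix

### 7.1 Proofs of the Identifiability Results

The following lemma is close to known genericity results for Laplacians [15].

**Lemma 7.1.** *On a connected graph, a fixed nonconstant vector $y$ is cyclic for the Laplacian for almost every choice of edge weights.*

*Proof.* The Krylov determinant is a polynomial in the weights, so one good choice suffices. We may therefore take the graph to be a tree with $n'$ nodes and positive weights.

Suppose an eigenvector $u\perp\mathbf 1$, with eigenvalue $\lambda>0$, is orthogonal to $y$. For an edge $e=ab$, let $V_e$ be the side of $e$ containing $a$. Summing the eigenvalue equation over $V_e$ gives

$$w_e(u_a-u_b)=\lambda\sum_{v\in V_e}u_v. \tag{7.1}$$

Let $F$ be the set of edges on whose ends $u$ agrees. It is a proper subset of the edges. The vectors orthogonal to $\mathbf 1$ and constant along $F$ form a space of dimension $n'-1-|F|$.

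The vector $u$ lies in a hyperplane of this space that depends only on $F$. If $F$ is empty, the hyperplane is $u\perp y$. Otherwise it is $\sum_{V_e}u_v=0$ for a fixed $e\in F$. This last constraint is nontrivial, because $V_e$ splits one component of $F$ and contains all or none of each other component.

By (7.1), the weights are a smooth function of $\lambda$, the line through $u$, and $(w_e)_{e\in F}$. These are $n'-2$ parameters for $n'-1$ weights, so the bad weights form a null set. ∎

**Proof of Theorem 5.1.**

*Reduction.* For almost every choice of weights, each $e_a$ is cyclic for each $L^k$. Under (II) this is Lemma 7.1. Under (I), the top-degree part of the Krylov determinant of $L^0+S^k$ is that of $L^0$, which is nonzero by the same lemma.

Hence an element of $\mathcal N_T$ that vanishes in one view vanishes in all, and $\dim\mathcal N_T$ is at most the corresponding dimension for any two views. That dimension is nonincreasing in $T$. It also takes its minimum value at almost every choice of weights, since the minors of the defining system are polynomials.

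The spaces claimed in the theorem are contained in $\mathcal N_T$. It therefore suffices to find two views and one choice of weights, zeros allowed, giving

- (a) dimension one for a given pair $T=\{v,b\}$ with $v\notin H^*$;
- (b) dimension at most two for some pair $T=\{a,b\}\subset H$.

*Condition (I).* Take $v\notin H^*$ and two private Laplacians $S,S'$ such that $\Delta=S'-S$ has $\Delta e_v\ne0$. The vector $\Delta e_v$ vanishes on $H$ and sums to zero, so it is nonzero at some node outside $H\cup\{v\}$.

Choose hub weights for which $L^0$ has simple spectrum and every $x_i=E_T^\top u_i$ is nonzero. Dividing these weights by $t>0$ gives the same kernel as the pair $L^0+tS$, $L^0+tS'$. For small $t$, this pair has simple eigenpairs $(\lambda_{i,t},u_{i,t})$ and $(\lambda'_{i,t},u'_{i,t})$ that converge to $(\lambda_i,u_i)$. Define $x_{i,t}$ and $x'_{i,t}$ accordingly.

Let $(M,M')$ lie in the kernel, with $M=\sum_jq_ju_{j,t}u_{j,t}^\top$. Since $x'_{i,t}\neq0$, the vector $q$ determines $M'$. Moreover, $E_T^\top Mu'_{i,t}=E_T^\top M'u'_{i,t}$ is parallel to $x'_{i,t}$. Therefore

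$$\sum_{j\ne i}(q_j-q_i)\,\langle u_{j,t},u'_{i,t}\rangle\,(x'_{i,t}\wedge x_{j,t})=0.$$

We have $(\lambda'_{i,t}-\lambda_{j,t})\langle u_{j,t},u'_{i,t}\rangle=t\,u_{j,t}^\top\Delta u'_{i,t}$. After division by $t$, the system converges to

$$\sum_{j\neq i}\omega_{ij}(q_j-q_i)=0\quad(1\le i\le m),\qquad\omega_{ij}=\frac{(u_i^\top\Delta u_j)(x_i\wedge x_j)}{\lambda_i-\lambda_j}. \tag{7.2}$$

For small $t$, the kernel dimension is at most the nullity of (7.2).

For (a), give weight zero to the hub edges at $v$ and generic positive weights to the rest, which form a connected graph on $[n]\setminus\{v\}$. One eigenvector is $u_1\propto\Pi e_v$, and the others vanish at $v$. By Lemma 7.1, the others are nonzero at $b$ and are not orthogonal to $\Delta e_v$. Thus $\omega_{i1}\ne0$ and $\omega_{ij}=0$ for $i,j\ge2$, so (7.2) forces $q$ to be constant.

For (b), we first find a neighbor $a$ of $v$ such that deleting $a$ and $v$ leaves the hub graph connected. If the hub graph minus $v$ has no cut vertex, any neighbor works. Otherwise, 2-connectivity gives $v$ a neighbor in an end block that is not the cut vertex of that block, and this neighbor works. Necessarily $a\in H$. Let $b$ be another hub.

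Give weight zero to all hub edges meeting $\{a,v\}$ except $av$, and generic positive weights to the rest. Two eigenvectors are $u_1\propto\Pi(e_a+e_v)$ and $u_2\propto e_a-e_v$. The others vanish on $\{a,v\}$. As before, $\omega_{i1}\neq0$ for $i\ge3$, and equation $i$ reads

$$\omega_{i1}(q_1-q_i)+\omega_{i2}(q_2-q_i)=0.$$

The vector $q=\lambda$ solves (7.2), because $\sum_j(u_j^\top\Delta u_i)x_j=E_T^\top\Delta u_i=0$. If $\omega_{i1}+\omega_{i2}$ were zero, this solution would give $\omega_{i1}(\lambda_1-\lambda_2)=0$, which is false. So $q_1,q_2$ determine $q$, and the nullity is at most two.

*Condition (II).* For almost all weights, $H^*$ is the set of nodes that meet no private edge. Given $v\notin H^*$, let $L'$ be a view with a private edge at $v$, and let $L$ be another view. Weights not specified below are generic and positive.

For (a), give weight zero to all edges of the view $L$ at $v$, including the hub edges. The view $L'$ stays connected, so $e_v$ is cyclic for it. The matrix $L$ has simple spectrum, has $\Pi e_v$ as an eigenvector, and has no eigenvector vanishing on $T$. Given $(M,M')$ in the kernel, subtract a multiple of $(\Pi,\Pi)$ so that $Me_v=0$. Then $M'e_v=0$, so $M'=0$. Hence $ME_T=0$, and so $M=0$.

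For (b), connectivity gives an edge $av$ with $a\in H^*$ and $v\notin H^*$. It must be a hub edge, so $a\in H$. Let $b$ be another hub. Give weight zero to all edges of the view $L$ meeting $\{a,v\}$ except $av$. By 3-connectivity, $L'$ stays connected and $L$ stays connected outside $\{a,v\}$. The plane spanned by $\Pi e_a$ and $Le_a$ is spanned by two simple eigenvectors of $L$, so it contains $Me_a$. Subtract a combination of $(\Pi,\Pi)$ and $(L,L')$ so that $Me_a=0$, and conclude as in (a). ∎

**Proof of Proposition 5.2.** Each commutant has dimension at least $m$, and sharing one column imposes at most $(K-1)m$ linear conditions. Hence $\dim\mathcal N_T\ge m$. Every element of $\mathcal N_T$ near $\mathbf L+\boldsymbol\Pi$ has negative off-diagonal entries. It also has the same eigenvectors as $\mathbf L$, in the same order. Decreasing functions therefore map its eigenvalues to those of the $\Sigma^k$. ∎

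### 7.2 Estimation Error Bound Derivation

The sub-Gaussian covariance bound [16, Remark 5.40] and a union bound give $\max_k\|\widehat\Sigma^k-\Sigma^k\|_2\le\epsilon_d$ with probability at least $1-\delta$. On this event, $\|\widehat G_T-G_T^\Sigma\|_2\le2\epsilon_d$ for every $T$.

If $T\subset H^*$, testing (4.2) with $\mathbf L^\circ$ gives $\hat s_T\le2\epsilon_d$. For a pair $T\not\subset H^*$, (4.1) gives $\hat s_T\ge\beta\kappa-2\epsilon_d$. Hence $\widehat H=H^*$.

Let $\theta$ be the angle between the lines through $\widehat{\mathbf L}$ and $\mathbf L^\circ$. Both lines are orthogonal to $\boldsymbol\Pi$, so

$$\beta\kappa\sin\theta\le\|G^\Sigma_{H^*}\widehat{\mathbf L}\|\le\hat s_{H^*}+2\epsilon_d\le4\epsilon_d.$$

The error is at most $\sqrt2\sin\theta$, which proves Theorem 5.3. ∎

### 7.3 Proof of the Sample Complexity Bound

#### Step 1: Approximate null vectors persist

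**Lemma 7.2.** *Let $G(w)$ be a matrix with $D$ columns and entries affine in $w\in\mathbb R^N$. Let $w$ have independent coordinates with densities at most $1/\sigma$. Put $\Lambda=4N^{3/2}D^3/(\sigma\delta)$ and $\rho=1/(4\Lambda)$. For each fixed $\epsilon>0$, with probability at least $1-\delta$, the following hold at every $w'$ with $\|w'-w\|\le\rho$.*

1. *If $s_j(G(w))\le\epsilon$, then $s_j(G(w'))\le2\epsilon$.*
2. *For all vectors $p,z$ and every direction $\dot w$, with corresponding derivative $\dot G$,*

$$|\langle p,\dot Gz\rangle|\le2\Lambda\epsilon\|\dot w\|\Big(\|p\|+\frac{\|G(w')^\top p\|}{\epsilon}\Big)\Big(\|z\|+\frac{\|G(w')z\|}{\epsilon}\Big).$$

*Proof.* We first adapt the derivative bound of [12, 13] to bounded densities. A univariate polynomial $\varphi$ of degree at most $D$ satisfies $|\varphi'|>\theta|\varphi|$ only within distance $D/\theta$ of a complex root. This has probability at most $2D^2/(\theta\sigma)$.

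Now let $\varphi$ be vector-valued and let $g$ be a standard Gaussian vector. Wherever $\|\varphi'\|>\theta\|\varphi\|$, the variables $\langle g,\varphi'\pm\theta\varphi\rangle$ are positively correlated. They then have the same sign with probability at least $1/2$, which means $|\langle g,\varphi'\rangle|>\theta|\langle g,\varphi\rangle|$. By Fubini's theorem,

$$\mathbb P\big(\|\varphi'\|>\theta\|\varphi\|\big)\le4D^2/(\theta\sigma).$$

Let $\Gamma(w)=\{(G(w)z/\epsilon,z):z\in\mathbb R^D\}$. Let $F(w)$ be the exterior product of the vectors $(G(w)e_i/\epsilon,e_i)$, $i\le D$. This is a nowhere-zero polynomial of degree at most $D$.

Apply the preceding bound to $\nabla^jF$ for each $j<D$, along each coordinate, with $\theta=\Lambda/\sqrt N$. With probability at least $1-\delta$, we get $\|\nabla^jF(w)\|\le\Lambda^j\|F(w)\|$ for all $j$. Taylor's formula then gives

$$\|F(w')-F(w)\|\le(e^{1/4}-1)\|F(w)\|,\qquad\|\nabla F(w')\|\le2\Lambda\|F(w')\|.$$

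The absolute cosine of the angle between two exterior products is the product of the cosines of the principal angles. So the largest principal angle between $\Gamma(w_1)$ and $\Gamma(w_2)$ has sine at most $\|F(w_2)-F(w_1)\|/\|F(w_1)\|$.

For part 1, a $j$-dimensional subspace of $\Gamma(w)$ lies within $45^\circ$ of $\{0\}\times\mathbb R^D$. Projection onto $\Gamma(w')$ turns each vector by less than $17^\circ$, and $\tan62^\circ<2$.

For part 2, the vector $(p,-G(w')^\top p/\epsilon)$ is orthogonal to $\Gamma(w')$. Its inner product with $(G(w'+t\dot w)z/\epsilon,z)$ is $t\langle p,\dot Gz\rangle/\epsilon$. The largest angle between $\Gamma(w'+t\dot w)$ and $\Gamma(w')$ has sine at most $2\Lambda|t|\|\dot w\|+o(t)$. Divide by $t$ and let $t\to0$. ∎

#### Step 2: A nearby regular instance

Until Step 5, fix two views $L,L'$ and a pair of nodes $T$. Put $E=E_T$ and

$$G(M,M')=\big([L,M],\,[L',M'],\,(M-M')E\big).$$

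This map is affine in the weights $w$. Allowing all real weights parametrizes the space

$$\mathbb W=\{(L,L')\in\mathbb S^2:(L-L')E_H=0\},$$

and distances between weight vectors are at most the corresponding distances in $\mathbb W$. At the random point, both Laplacians have spectral norm at most $n$.

Write $a\lesssim b$ for $a\le(n/\sigma\delta)^Cb$. The radius in Lemma 7.2 satisfies $\rho\gtrsim1$. No implied factor below depends on $\epsilon$.

Let $U=T\cup H$, listed with $T$ first, and let $\ell=|U|\le h+2$. For eigenpairs $(\lambda_i,u_i)$ of a matrix in $\mathbb S$, put $\bar x_i=E_U^\top u_i\in\mathbb R^\ell$, and let $x_i=E^\top u_i$ be its first two coordinates.

Let $\mathcal P$ be the space of polynomials in $(\lambda,\bar x)\in\mathbb R\times\mathbb R^\ell$ spanned by the monomials $\lambda^\alpha[\bar x]_a[\bar x]_c$ with $\alpha\in\{0,1\}$, $a\le2$ and $c\le\ell$. Its dimension is $4\ell-2\le m$. We write $\|\pi\|$ for the norm of the coefficient vector. Call the matrix *$\gamma$-regular* if

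$$|\lambda_i-\lambda_j|\ge\gamma,\qquad|x_i\wedge x_j|\ge\gamma\qquad(i\ne j), \tag{7.3}$$

$$\sum_i\pi(\lambda_i,\bar x_i)^2\ge\gamma^2\|\pi\|^2\qquad(\pi\in\mathcal P). \tag{7.4}$$

Since $\|x_j\|\le1$, (7.3) implies $\|x_i\|\ge\gamma$.

**Lemma 7.3.** *Let $L\in\mathbb S$ have $\|L\|_2\le2n$, and let $0<\zeta<1$. Some $(\zeta/n)^C$-regular matrix lies within distance $\zeta$ of $L$. If $L$ is $\gamma$-regular, then every matrix in $\mathbb S$ within $(\gamma/n)^C$ of $L$ is $\gamma/2$-regular.*

*Proof.* The second statement follows from the Weyl and Davis–Kahan inequalities.

For the first, add independent uniform noise on $[-t,t]$ to each $\lambda_i$ and each entry of each $\bar x_i$. Here $t=\zeta/n^{C_1}$, with $C_1$ a large absolute constant. We use the Carbery–Wright inequality [17]: for a polynomial $\pi$ of degree at most three and a uniform point in a convex body,

$$\mathbb P\big(|\pi|\le\eta\|\pi\|_{L^2}\big)\le C\eta^{1/3}.$$

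On our cubes, $\|\pi\|_{L^2}\ge(t/n)^C\|\pi\|$, as one sees by expanding in Legendre polynomials. A union bound gives (7.3) with $\gamma=(t/n)^C$ and probability at least $3/4$.

For (7.4), evaluate the monomials at the first $4\ell-2$ perturbed points. This gives a square matrix with independent rows. The distance from a row to the span of the others is at least the absolute value, at that point, of a unit polynomial determined by the other rows. With probability at least $3/4$, all these distances exceed $(t/n)^C$. The least singular value is at least the smallest distance divided by $\sqrt n$, which gives (7.4). Fix an outcome with both properties.

It remains to realize the perturbed data by a matrix. Let $X$ and $\widetilde X$ have the original and perturbed $\bar x_i$ as rows. The matrix $X^\top X=I-\mathbf 1\mathbf 1^\top/n$ has spectrum in $[1/2,1]$. Gram–Schmidt therefore gives an upper triangular $B$ and an orthogonal $O$, both within $n^Ct$ of the identity, with $\widetilde XB=OX$.

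Since $B$ is triangular, it multiplies every $x_i\wedge x_j$ by $B_{11}B_{22}$, and it maps $\mathcal P$ to itself by a substitution close to the identity. So (7.3) and (7.4) hold for $\widetilde XB$ with $\gamma/2$. With $\Phi=[u_1,\dots,u_m]$, the matrix $\Phi O^\top\operatorname{diag}(\tilde\lambda)O\Phi^\top$ has these data and lies within $\zeta$ of $L$. ∎

Apply the lemma to $L$, and add the same perturbation to $L'$ so as to stay in $\mathbb W$. Then apply it to $L'$, with a radius small enough to keep $L$ regular, and add that perturbation to $L$. We obtain a point of $\mathbb W$ within $\rho/2$ of the random point where both matrices are $\gamma$-regular with $\gamma\gtrsim1$. We again call it $(L,L')$.

Let $\mathcal R$ be the span of the columns of $E_U$ and $LE_H$, so that $\dim\mathcal R\le2h+2$. Let $P$ project onto its orthogonal complement in $\mathbb V$. Put $\mathcal Q_0=\operatorname{span}\{\mathbf 1,\lambda\}$ if $T\subset H$, and $\mathcal Q_0=\operatorname{span}\{\mathbf 1\}$ otherwise.

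**Lemma 7.4.** *For every $q\in\mathbb R^m$, $\operatorname{dist}(q,\mathcal Q_0)\lesssim\|Pq(L)E\|$.*

*Proof.* Write $q(L)E=E_UA_0+LE_UA_1+\Xi$, where $\Xi=Pq(L)E$ and the rows of $A_1$ indexed by $U\setminus H$ vanish. Then

$$q_ix_i=(A_0+\lambda_iA_1)^\top\bar x_i+\Xi^\top u_i. \tag{7.5}$$

The polynomial $\pi=x\wedge(A_0+\lambda A_1)^\top\bar x$ lies in $\mathcal P$, and $|\pi(\lambda_i,\bar x_i)|\le\|\Xi^\top u_i\|$. By (7.4), $\|\pi\|\le\|\Xi\|/\gamma$.

Up to sign, the coefficients of $\pi$ are the entries of $A_0$ and $A_1$, except that the two diagonal entries of each matrix appear only through their difference. So $A_\alpha$ is within $\|\pi\|$ of $c_\alpha\binom{I_2}{0}$, where $c_\alpha$ may be either diagonal entry. If $T\not\subset H$, one diagonal entry of $A_1$ is zero, and we take $c_1=0$.

Now (7.5) gives $|q_i-c_0-c_1\lambda_i|\,\|x_i\|\lesssim\|\Xi\|$. Since $\|x_i\|\ge\gamma$, the lemma follows. ∎

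#### Step 3: Excluding solutions of rank one

Let $W=\{q(L)E:q\in\mathbb R^m\}$, and define $W'$ from $L'$ in the same way.

**Lemma 7.5.** *There is an orthogonal map $O$ of $\mathbb V$ that fixes $\mathcal R$ pointwise, has $\|OLO^\top-L\|\le\rho/2$, and satisfies*

$$\|PZ\|\lesssim\|Z-Z'\|+\|PZ\xi\| \tag{7.6}$$

*for all $Z\in OW$, $Z'\in W'$ and unit vectors $\xi\in\mathbb R^2$.*

*Proof.* Let $A$ be a skew-symmetric matrix supported on the range of $P$. In an orthonormal basis of that range, give it independent $N(0,t^2)$ entries above the diagonal, with $t=\rho/n^4$. Put $O=(I-A)^{-1}(I+A)$. This map is orthogonal, fixes $\mathcal R$ and commutes with $P$. With probability at least $3/4$ we have $\|A\|\le2nt$. Then $\|O-I\|\le4nt$, and the bound on $\|OLO^\top-L\|$ holds.

For small $\eta>0$, call $(Z,Z')\in W\times W'$ *bad* if, for some unit $\xi$,

$$\|PZ\|=1,\qquad\|OZ-Z'\|\le\eta,\qquad\|PZ\xi\|\le\eta.$$

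It suffices to exclude bad pairs for some $\eta\gtrsim1$.

The matrices $q(L)E$ with $q\in\mathcal Q_0$ belong to $W\cap W'$ and have columns in $\mathcal R$. Subtracting one of them from both $Z$ and $Z'$ preserves badness. By Lemma 7.4, we may therefore assume $\|Z\|,\|Z'\|\lesssim1$. Replacing $\xi$ by a point of a fixed $\eta$-net of the circle gives $\|PZ\xi\|,\|PZ'\xi\|\le3\eta$.

Fix such a $\xi$. By (7.3), $|x_i^\top\xi|\ge\gamma/2$ for all $i$ except at most one index $i_0$. For $Z=q(L)E$ we have $q_i\,x_i^\top\xi=u_i^\top Z\xi$. Hence $Z$ lies within $6\eta/\gamma$ of the subspace

$$\big\{\tilde q(L)E:\ \text{for some }y\in\mathcal R,\ \ \tilde q_i\,x_i^\top\xi=u_i^\top y\ \text{ for all }i\ne i_0\big\},$$

which has dimension at most $2h+3$. The same argument applies to $Z'$.

Taking nets in these subspaces gives a set of at most $(\Theta/\eta)^{4h+7}$ pairs $(Z_0,Z_0')$ that approximates every such bad pair within $\Theta\eta$. This set does not depend on $A$. The factor $\Theta\lesssim1$ does not depend on $\eta$, and we enlarge it below as needed.

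We have the identity

$$Z-Z'+A(Z+Z')=(I-A)(OZ-Z').$$

When $\|A\|\le2nt$, a bad pair also has $\|P(Z+Z')\|\ge2-4nt-\eta$. So, for small $\Theta\eta$, its net point satisfies

$$\|P(Z_0+Z_0')\|\ge1,\qquad\|Z_0-Z_0'+A(Z_0+Z_0')\|\le\Theta\eta.$$

Fix a net point satisfying the first inequality. Some column $y$ of $Z_0+Z_0'$ has $\|Py\|\ge1/2$. The vector $Ay$ is an isotropic Gaussian, with standard deviation at least $t/2$, on a space of dimension at least $n-2h-4$. Since $n\ge20h$ and $h\ge2$, this dimension is at least $2(4h+7)$.

The second inequality therefore has probability at most $(\Theta\eta)^{2(4h+7)}$. The union bound over the net is $(\Theta^3\eta)^{4h+7}$, which is below $1/4$ for $\eta=\Theta^{-3}/4$. A suitable $O$ exists. ∎

Replace $L$ by $OLO^\top$. This leaves $LE_H$, $\mathcal R$, $\lambda_i$ and $\bar x_i$ unchanged, and it replaces $W$ by $OW$. We now have a point $w'$, within $\rho$ of the random point $w$, at which regularity, Lemma 7.4 and (7.6) all hold.

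#### Step 4: The bound for two views

Let $\mathcal N_0\subset\ker G(w')$ be spanned by $(\Pi,\Pi)$, together with $(L,L')$ if $T\subset H$. Its dimension $r$ is two if $T\subset H$ and one otherwise.

Suppose that the event of Lemma 7.2 holds and that $s_{r+1}(G(w))\le\epsilon\le\gamma/4$. We show that $\epsilon\gtrsim1$. All matrices below are evaluated at $w'$.

By part 1 of Lemma 7.2, some unit pair orthogonal to $\mathcal N_0$ has image of norm at most $2\epsilon$ under $G$. Delete its off-diagonal entries in the two eigenbases. By (7.3), this changes it by at most $2\epsilon/\gamma$. The result $z=(q(L),q'(L'))$ is orthogonal to $\mathcal N_0$ and has $1/2\le\|z\|\le1$. With $Z=q(L)E$ and $Z'=q'(L')E$,

$$\|Gz\|=\|Z-Z'\|\lesssim\epsilon.$$

Let $q_0\in\mathcal Q_0$ be closest to $q$, and let $(q_0(L),q_0'(L'))$ be the corresponding element of $\mathcal N_0$. Regularity of $L'$ gives

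$$\gamma\|q'-q_0'\|\le\|Z'-q_0(L)E\|\le\|Z-Z'\|+\|q-q_0\|.$$

Combining this with Lemma 7.4 and then (7.6), we obtain

$$\tfrac12\le\operatorname{dist}(z,\mathcal N_0)\lesssim\|PZ\|+\epsilon\lesssim s_1(PZ)+\epsilon. \tag{7.7}$$

We next bound $s_1(PZ)$ from above by constructing an approximate left null vector. Let $J$ be the $2\times2$ rotation by $90^\circ$. The functional

$$Y\mapsto\langle ZJ,YE\rangle=\operatorname{tr}\big(J^\top E^\top q(L)YE\big)$$

on $\mathbb S$ vanishes whenever $[L,Y]=0$, because $q(L)Y$ is then symmetric. The nonzero singular values of $Y\mapsto[L,Y]$ are at least $\gamma$. The same statements hold for $L'$ and $Z'$. Hence there are $B,B'$ of norm at most $1/\gamma$ such that, for all $Y\in\mathbb S$,

$$\langle B,[L,Y]\rangle=-\langle ZJ,YE\rangle,\qquad\langle B',[L',Y]\rangle=\langle Z'J,YE\rangle.$$

For $p=(B,B',ZJ)$ we get $\langle p,G(Y,Y')\rangle=\langle(Z'-Z)J,Y'E\rangle$. Thus $\|p\|\lesssim1$ and $\|G^\top p\|\lesssim\epsilon$.

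Let $y_1,y_2$ be the columns of $PZ$, and put $A=y_1y_2^\top-y_2y_1^\top$. This matrix annihilates $\mathcal R$, so the direction $([A,L],0)$ lies in $\mathbb W$. The Jacobi identity gives $[[A,L],q(L)]=-[L,[A,q(L)]]$. Using $AE=0$, the derivative of $G$ in this direction satisfies

$$\langle p,\dot Gz\rangle=\langle ZJ,[A,q(L)]E\rangle=\langle ZJ,AZ\rangle=\pm2\det(Z^\top PZ).$$

Part 2 of Lemma 7.2 now gives

$$s_1(PZ)^4\le\det(Z^\top PZ)\lesssim\epsilon.$$

Together with (7.7), this yields $\epsilon\ge(\sigma\delta/n)^C$, with $C$ independent of $\epsilon$. Fixing in advance an inverse polynomial $\epsilon$ below this bound and below $\gamma/4$, we conclude that

$$\mathbb P\big(s_{r+1}(G(w))\ge(\sigma\delta/n)^C\big)\ge1-\delta. \tag{7.8}$$

#### Step 5: All pairs and all views

Apply (7.8) to every pair of nodes and every pair of views $(1,k)$, with $\delta/(Kn^2)$ in place of $\delta$. Also, two fixed weights of view 1 differ by at least $\sigma\delta/4$ with probability at least $1-\delta/2$. All these events hold together with probability at least $1-\delta$, and $H^*=H$ almost surely.

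From now on, $\lesssim$ also absorbs powers of $K$. The gap between the two weights implies, for all real $c,c'$,

$$|c|+|c'|\lesssim\|cL^1+c'\Pi\|. \tag{7.9}$$

Let $\mathbf M\in\mathbb S^K$. By (7.8) for a pair inside $H$, there are $c_k,c_k'$ with

$$\|(M^1,M^k)-c_k(L^1,L^k)-c_k'(\Pi,\Pi)\|\lesssim\|G_H\mathbf M\|.$$

Comparing first components and using (7.9) gives $|c_k-c_2|+|c_k'-c_2'|\lesssim\|G_H\mathbf M\|$. Therefore

$$\operatorname{dist}\big(\mathbf M,\operatorname{span}\{\mathbf L,\boldsymbol\Pi\}\big)\lesssim\|G_H\mathbf M\|,$$

so $s_3(G_H)\gtrsim1$. For a pair $T\not\subset H$, the same argument with $c_k=0$ gives $s_2(G_T)\gtrsim1$. This proves the bound on $\kappa$. The sample size in Theorem 5.4 then follows from Theorem 5.3. ∎
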